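\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\lin}[1]{\mathcal{L}(#1)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
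\newtheorem{remark}[theorem]{Remark}

\title[Compact perturbations of parabolic control systems]{Compact perturbations of self-adjoint parabolic control systems: a Kalman--M\"untz criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a system $y'=-Ay+Bu$, where $A$ is positive and self-adjoint with compact resolvent and $B$ is bounded. We determine exactly when the Fattorini--Hautus test implies null controllability for all compact perturbations of $A$ and $B$. This happens if, and only if, the Kalman indices of the high dyadic spectral blocks, maximized over perturbations of a fixed small size, satisfy a M\"untz condition. Otherwise, a generic compact perturbation passes the test and is null controllable in no time. If $(A,B)$ passes the test and $A$ is perturbed by compact operators of order $1/2$, the criterion becomes the exact controllability of the associated wave equation. As an application, the test characterizes the null controllability of the heat equation in a disc with an arbitrary $L^2$ nonlocal kernel when the control acts near a boundary point. It is generically insufficient when the control stays away from the boundary.
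\end{abstract}

\maketitle

\section{Introduction and main results}

This article is about the null controllability of compactly perturbed parabolic systems. For exact controllability the effect of a compact perturbation is understood. Duprez and Olive \cite{DO18} proved that the perturbed system remains exactly controllable, in any longer time, as soon as it passes the Fattorini--Hautus test \cite{F66}. Null controllability is more fragile, as was already noticed by Dolecki and Russell \cite{DR77}. Olive \cite{O26} recently showed that the test still decides the question for systems that are known to be null controllable up to finite dimensional spaces. This leaves open the problem of finding the systems for which the conclusion of \cite{DO18} holds for \emph{every} compact perturbation. The model case is the heat equation with a nonlocal term. There, the test is known to be sufficient for kernels subject to an analyticity-type summability condition \cite{FCLZ16,ELT22,O26}, and for all $L^2$ kernels in one space dimension (see \cite{MT18} and the discussion in \cite[Section 5.1]{O26}). When the wave equation is exactly controllable one can also combine \cite{DO18} with transmutation \cite{R73,M06}. To our knowledge, no necessary and sufficient condition was available.

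We give such a condition for self-adjoint generators with compact resolvent and bounded control operators, both operators being perturbed (Theorem \ref{thm main} below). It only involves Kalman rank conditions for finite dimensional truncations. We then translate it, up to a logarithm, into a count of badly observed wave packets (Theorem \ref{thm packets}). The method also gives a resolvent criterion for unbounded control operators (Theorem \ref{thm resolvent}) and a converse to the principle that the controllability of waves implies that of heat (Corollary \ref{cor wave}).

Let us fix the framework, for which we refer to \cite{TW09}. Let $H$ and $U$ be complex Hilbert spaces with $\dim H=+\infty$ and $U\neq\{0\}$. In all the paper, $A$ is a self-adjoint operator on $H$ with compact resolvent and $A\geq1$. We assume that $B\in\lin{U,H}$, except in Theorem \ref{thm resolvent}. For $0\leq\theta<1$, let $\cK_\theta$ be the Banach space of pairs $(K,L)$ of compact operators $K:H\to D(A^\theta)'$ and $L:U\to H$, with the norm $\max(\norm{K^*A^{-\theta}},\norm{L})$. The main case is $\theta=0$, where $K$ is a compact operator on $H$. We study the system
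\begin{equation}\label{syst}
\frac{d}{dt}y=(-A+K)y+(B+L)u,\qquad y(0)=y^0\in H.
\end{equation}
We always write
$$\cA=A-K^*,\qquad D(\cA)=D(A),\qquad \cC=B^*+L^*.$$
The operator $-\cA$ generates an analytic semigroup, and its adjoint is the generator in \eqref{syst}. The system is \emph{null controllable in time $T$} if every $y^0$ can be steered to $y(T)=0$ by some $u\in L^2(0,T;U)$. By duality, this means that there is $C>0$ such that
\begin{equation}\label{obs}
\norm{e^{-T\cA}z}\leq C\norm{\cC e^{-t\cA}z}_{L^2(0,T;U)},\qquad\forall z\in D(A).
\end{equation}
A necessary condition is the Fattorini--Hautus test
\begin{equation}\label{FH}
\ker(\lambda-\cA)\cap\ker\cC=\{0\},\qquad\forall\lambda\in\C.
\end{equation}

If $X$ is a finite dimensional Hilbert space, $F\in\lin{X}$ and $G\in\lin{U,X}$, the Kalman (or controllability) index of $(F,G)$ is
$$\ind(F,G)=\min\{n\geq0:\ \rank(G|FG|\cdots|F^{n-1}G)=\dim X\}.$$
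It is at most $\dim X$ if the pair is controllable, and it is $+\infty$ otherwise. For $I\subset\R$, let $H(I)$ be the corresponding spectral subspace of $A$. Let $H_j=H([2^j,2^{j+2}])$, let $\Pi_j$ be the orthogonal projection onto $H_j$, and set
$$n_j(\eps)=\max\big\{\ind(F,G):\ \norm{F-A|_{H_j}}_{\lin{H_j}}\leq\eps,\ \norm{G-\Pi_jB}_{\lin{U,H_j}}\leq\eps\big\}.$$
Our main result is the following.

\begin{theorem}\label{thm main}
Let $B\in\lin{U,H}$. The following properties are equivalent.
\begin{enumerate}[(i)]
\item\label{P all} For every $(K,L)\in\cK_0$ satisfying \eqref{FH}, system \eqref{syst} is null controllable in every time $T>0$.
\item\label{P some} For every $(K,L)\in\cK_0$ satisfying \eqref{FH}, system \eqref{syst} is null controllable in some time.
\item There exist $\eps>0$ and $j_0$ such that
\begin{equation}\label{KM}
\sum_{j\geq j_0}\frac{n_j(\eps)}{2^j}<+\infty.
\end{equation}
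\end{enumerate}
If they fail, then for $(K,L)$ in a residual subset of $\cK_0$ the test \eqref{FH} holds and \eqref{syst} is null controllable in no time.
\end{theorem}

For a scalar control that passes the test one has $n_j(0)=\dim H_j$. The series \eqref{KM} with $\eps=0$ then converges exactly when the eigenvalues of $A$ satisfy the M\"untz condition $\sum1/\lambda_k<+\infty$ of the moment method \cite{FR71}. Note that \eqref{KM} contains no estimate of a control cost, and that the unperturbed system is not assumed to be null controllable.

To estimate the indices, let us call an interval $I$ \emph{$\eps$-dark} if $H(I)$ contains a unit vector $z$ with $\norm{B^*z}\leq\eps$. We consider the condition
\begin{equation}\tag{$W_\theta$}\label{W}
\text{for some $\eps>0$ and all large $\lambda$, the interval $[\lambda-\eps\lambda^\theta,\lambda+\eps\lambda^\theta]$ is not $\eps$-dark.}
\end{equation}
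Recall the wave packet criterion of \cite{RTTT05}: a unitary group whose generator has compact resolvent is exactly observable in some time by a bounded operator if, and only if, this operator is uniformly bounded below on the spectral subspaces of all intervals of some fixed length. Thus, if the unperturbed pair passes the test, \eqref{W} means that $(iA^{1-\theta},B)$ is exactly controllable in some time.

Let $q_j(\eps)$ be the largest number of pairwise disjoint $\eps$-dark compact intervals in $[2^j,2^{j+2}]$ having a common positive length.

\begin{theorem}\label{thm packets}
Let $B\in\lin{U,H}$.
\begin{enumerate}[(a)]
\item If the properties of Theorem \ref{thm main} hold, then $(W_0)$ holds and $\sum_j2^{-j}q_j(\eps)<+\infty$ for some $\eps>0$.
\item Conversely, they hold if $(W_0)$ holds and, for some $\eps>0$,
$$\sum_{j:\ q_j(\eps)\neq0}\frac{q_j(\eps)}{2^j}\log\Big(2+\frac{2^j}{q_j(\eps)}\Big)<+\infty.$$
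\end{enumerate}
\end{theorem}

The next sufficient condition allows boundary controls.

\begin{theorem}\label{thm resolvent}
Let $B\in\lin{U,D(A)'}$ be admissible for $-A$. Assume that there are $\lambda_0,M_0\geq1$ and a bounded measurable function $M\geq0$ such that
\begin{equation}\label{res}
\norm{z}\leq M(\lambda)\norm{(A-\lambda)z}+M_0\norm{B^*z},\qquad\forall z\in D(A),\ \forall\lambda\geq\lambda_0,
\end{equation}
and $\int_{\lambda_0}^{+\infty}M(\lambda)\,\frac{d\lambda}{\lambda}<+\infty$. Then property \ref{P all} of Theorem \ref{thm main} holds.
\end{theorem}

The closest earlier result is due to Duyckaerts and Miller \cite{DM12}, who obtained the null controllability of the unperturbed system from a logarithmic decay of $M$. Here $M$ need not tend to zero, and the perturbed generator need not be normal.

For perturbations of positive order the M\"untz condition is automatic.

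\begin{theorem}\label{thm theta}
Let $B\in\lin{U,H}$ and $0<\theta<1$. Theorem \ref{thm main} remains true if $\cK_0$ is replaced by $\cK_\theta$ and property (iii) by \eqref{W}.
\end{theorem}

Taking $\theta=1/2$ and applying the wave packet criterion to the wave group, we obtain:

\begin{corollary}\label{cor wave}
Let $B\in\lin{U,H}$ and assume that \eqref{FH} holds for $K=L=0$. The equation $w''+Aw=Bu$ is exactly controllable in $D(A^{1/2})\times H$ in some time if, and only if, \eqref{syst} is null controllable in some (equivalently, every) time for every $(K,L)\in\cK_{1/2}$ satisfying \eqref{FH}.
\end{corollary}

\begin{remark}
A compact perturbation of $B$ changes the input map by a compact operator, so for exact controllability it is covered by \cite[Theorem 4.1]{DO18}. Our sufficient conditions apply in particular with $L=0$. The necessity statements above do use perturbations of $B$, see Section \ref{sect comments}.
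\end{remark}

The theorems are proved in Section \ref{sect proofs}. Section \ref{sect examples} applies them to the heat equation in a disc and in cylinders. Section \ref{sect comments} discusses their scope. A count of Bessel zeros is postponed to Appendix \ref{appendix}.

\section{Proofs of the results}\label{sect proofs}

We denote by $P_V$ the orthogonal projection onto a subspace $V$, and we write $P_z$ if $V=\C z$. Let $V\subset D(A)$ be finite dimensional. Its \emph{Ritz values} $\mu_1\leq\mu_2\leq\cdots$ and \emph{Ritz vectors} are the eigenvalues and an orthonormal basis of eigenvectors of $A_V=P_VA|_V$. They always refer to the unperturbed operator and are counted with multiplicity. Given a linear map $E:V\to H$, we say that $V$ is a \emph{chain} for $A+E$ if $\Gamma=(1-P_V)(A+E)|_V$ has rank at most one. Then
\begin{equation}\label{chain}
Av=A_Vv+\Gamma v-(1-P_V)Ev,\qquad\forall v\in V.
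\end{equation}
Krylov spaces are the basic example. Chains are related to Kalman indices as follows.

\begin{lemma}\label{lem alg}
Let $F\in\lin{H_j}$, $G\in\lin{U,H_j}$ and $n=\ind(F,G)$.
\begin{enumerate}[(a)]
\item If $Y$ is a subspace of $\ker G^*$ and $\dim(Y+F^*Y)\leq\dim Y+m$ with $m\geq1$, then $\dim Y\leq mn$.
\item If $1\leq n<+\infty$, then $\ker G^*$ contains a chain for $F^*$ of dimension $n-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By duality, $n$ is the least integer such that $\bigcap_{k<n}\ker G^*(F^*)^k=\{0\}$. For (a), let $Y_k$ be the space of those $y$ for which $y,F^*y,\ldots,(F^*)^ky\in Y$. Then $Y_0=Y$ and $\dim Y_{k+1}\geq\dim Y_k-m$, while $Y_n=\{0\}$ if $n$ is finite. For (b), we may assume $n\geq2$. Take $x\neq0$ with $G^*(F^*)^kx=0$ for $k<n-1$. These $n-1$ vectors $(F^*)^kx$ are independent, since otherwise they would span an invariant subspace of $\ker G^*$. Their span is the required chain.
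\end{proof}

The next lemma says that the Ritz vectors of a chain are spectrally localized, up to a bounded number of dimensions. It is a simple form of the decay of singular values for matrices of low displacement rank \cite{BT17}.

\begin{lemma}\label{lem loc}
Let $V$ be a chain for $A+E$, and let $\lambda\in\R$, $\rho>0$ and $m\geq1$. Let $W$ be the spectral subspace of $A_V$ for $[\lambda-2\rho,\lambda+2\rho]$, and let $Q$ be the orthogonal projection onto $H([\lambda-3\rho,\lambda+3\rho])^\perp$. There is a subspace $W_0$ of codimension at most $m$ in $W$ such that
$$\Gamma w=0,\qquad\norm{Qw}\leq\big((2/3)^m+\norm{E}/\rho\big)\norm{w},\qquad\forall w\in W_0.$$
\end{lemma}

\begin{proof}
For $w\in W$ set $w_i=(A_V-\lambda)^iw$, so that $\norm{w_i}\leq(2\rho)^i\norm{w}$. Define $W_0$ by the conditions $\Gamma w_i=0$ for $0\leq i<m$. For $w\in W_0$ and $i<m$, \eqref{chain} gives
$$3\rho\norm{Qw_i}\leq\norm{Q(A-\lambda)w_i}\leq\norm{Qw_{i+1}}+\norm{E}(2\rho)^i\norm{w}.$$
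It remains to divide by $(3\rho)^{i+1}$ and to sum over $i$.
\end{proof}

We come to the main analytic step. We say that $v\in D(A)$ is \emph{$\eta$-invisible} if $\norm{\cC v}\leq\eta\norm{v}$, and that a subspace is $\eta$-invisible if all its elements are. We set $J_j=[\frac32\,2^j,\frac72\,2^j]$.

\begin{proposition}\label{prop core}
Let $(K,L)\in\cK_\theta$ and $B\in\lin{U,D(A)'}$. Assume that, for some $\eta>0$,
\begin{equation}\label{H}
\norm{(\cA-\lambda)v}\geq\eta\norm{A^\theta v}\quad\text{for all $\lambda\in\C$ and all $\eta$-invisible $v$.}
\end{equation}
If $\theta=0$, assume in addition that there are $j_1$ and integers $m_j\geq1$ with $\sum_{j\geq j_1}2^{-j}m_j<+\infty$ such that
\begin{equation}\label{M}
\text{every $\eta$-invisible chain for $\cA$ has at most $m_j$ Ritz values in $J_j$, for all $j\geq j_1$.}
\end{equation}
Then \eqref{obs} holds for every $T>0$.
\end{proposition}

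The idea is to average a solution in time and to differentiate it until the span of its derivatives ceases to be invisible. The function $d^2$ below is a Christoffel function. Its estimates are in the spirit of the theorem of M. Riesz on indeterminate moment problems \cite{A65}.

\begin{proof}
The constants $c,C>0$ below do not depend on the chain, on $\lambda$, or on the initial state.

\emph{Step 1: singular values on a chain.} For $a\geq1$ and $\lambda\in\C$ we have
\begin{equation}\label{elem}
\big|a^\theta-|\lambda|^\theta\big|\leq1+|a-\lambda|.
\end{equation}
Since $\norm{K^*v}\leq C\norm{A^\theta v}$, it follows from \eqref{H} that, for some $c_0>0$ and all $\eta$-invisible $v$,
\begin{equation}\label{H2}
\norm{(\cA-\lambda)v}\geq c_0\big(\norm{A^\theta v}+|\lambda|^\theta\norm{v}+\norm{(A-\lambda)v}\big).
\end{equation}
By compactness, $\norm{K^*v}\leq c_0\norm{A^\theta v}$ on a subspace $Z$ of finite codimension $N-1$ in $D(A^\theta)$.

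Let $V$ be an $\eta$-invisible chain for $\cA$. The vectors $v\in V\cap Z$ with $\cA v\in V$ form a subspace of codimension at most $N$ in $V$. They satisfy $(\cA-\lambda)v=(A_V-\lambda)v-P_VK^*v$, hence $\norm{(A_V-\lambda)v}\geq c_0|\lambda|^\theta\norm{v}$ by \eqref{H2}. So at most $N$ Ritz values lie at distance less than $c_0\lambda^\theta$ from a given $\lambda\geq1$. In particular, an interval of length one contains at most $C$ Ritz values, and $\mu_k\geq ck^{1/(1-\theta)}$.

Consequently there is a nondecreasing sequence $(\nu_k)_{k\geq1}$, independent of $V$, with
\begin{equation}\label{nu}
\mu_k\geq\nu_k\quad(k\leq\dim V),\qquad\nu_k\geq ck^{1/(1-\theta)},\qquad\sum_k1/\nu_k<+\infty.
\end{equation}
This is clear if $\theta>0$. If $\theta=0$, let $N'$ bound the number of Ritz values below $\frac32\,2^{j_1}$. List $N'$ times the number $1$, and then $m_j$ times the number $2^j$ for each $j\geq j_1$. By \eqref{M} we can take for $\nu_k$ the maximum of $ck$ and the $k$-th term of this list.

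Let $s_1(\lambda)\leq s_2(\lambda)\leq\cdots$ be the singular values of $(\cA-\lambda)|_V:V\to H$. Let $t_k$ be the $k$-th smallest of the numbers $|\mu_i-\lambda|$. By \eqref{H2} and the min-max principle, $s_k(\lambda)\geq c_0\max(1,t_k)$. Since $k\leq C(1+t_k)$ and $t_k\geq\mu_k-|\lambda|$, we get, for some $c_1>0$,
\begin{equation}\label{sk}
s_k(\lambda)\geq c_1\max(k,\nu_k-|\lambda|),\qquad\forall\lambda\in\C.
\end{equation}

Adding a positive constant to $\cA$ does not affect \eqref{obs}, and it preserves \eqref{sk} with a smaller $c_1$. As $K^*$ has $A$-bound zero, we may therefore assume from now on that the spectrum of $\cA$ lies in the sector $\Sigma=\{1+re^{i\alpha}:\ r>0,\ |\alpha|<\pi/4\}$, and that $\norm{(\lambda-\cA)^{-1}}\leq C/(1+|\lambda|)$ outside $\Sigma$. Then $e^{-t\cA}$ decays exponentially and $\norm{Av}\leq C\norm{\cA v}$.

\emph{Step 2: determinants.} Let $\tau=T/4$ and $D(\lambda)=\prod_ks_k(\lambda)$, with $D=1$ if $V=\{0\}$. We claim that
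\begin{align}
D(0)&\leq Ce^{\tau\re\lambda}D(\lambda),&&\lambda\in\overline\Sigma,\label{D low}\\
D(i\xi)^2&\leq CD(0)^2\prod_{k\geq1}\Big(1+\frac{2\xi^2}{c_1^2\nu_k^2}\Big),&&\xi\in\R.\label{D up}
\end{align}
Both follow from Hadamard's inequality $D(\lambda)\leq\prod_k\norm{(\cA-\lambda)v_k}$, which is valid for any orthonormal basis $(v_k)$ of $V$.

Apply it at $0$ with the singular vectors of $(\cA-\lambda)|_V$. This gives $D(0)\leq\prod_k(s_k(\lambda)+|\lambda|)$. Let $r=|\lambda|$ and $n(r)=\#\{k:\nu_k\leq2r\}$, which is $o(r)$ by \eqref{nu}. By \eqref{sk},
$$\log\frac{D(0)}{D(\lambda)}\leq r\int_0^{n(r)/r}\log\Big(1+\frac1{c_1t}\Big)dt+\frac{2r}{c_1}\sum_{\nu_k>2r}\frac1{\nu_k}.$$
The right-hand side is locally bounded for $r\geq1$ and is $o(r)$. This proves \eqref{D low}.

Apply it now at $i\xi$ with the singular vectors $v_k$ of $\cA|_V$, and write $s_k=s_k(0)\geq c_1\nu_k$. By interpolation, $|\im\langle\cA v_k,v_k\rangle|\leq\norm{K^*v_k}\leq Cs_k^\theta$. Hence, by \eqref{nu},
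$$\norm{(\cA-i\xi)v_k}^2\leq s_k^2+Cs_k^{2\theta}+2\xi^2\leq s_k^2\Big(1+\frac{C}{k^2}\Big)\Big(1+\frac{2\xi^2}{s_k^2}\Big).$$
This proves \eqref{D up}.

\emph{Step 3: a multiplier.} We use the classical infinite convolution. By \eqref{nu} we can choose $h_k>0$, $k\geq0$, with $\sum h_k\leq\tau$ and $h_k=5/(c_1\nu_k)$ for all large $k$. Let $\varphi$ be the convolution of all the functions $h_k^{-1}\mathbf 1_{[0,h_k]}$, translated by $\tau$. It is smooth and supported in $[\tau,2\tau]$, and its Laplace transform is
$$\widehat\varphi(\lambda)=e^{-\tau\lambda}\prod_{k\geq0}e^{-h_k\lambda/2}\,\frac{\sinh(h_k\lambda/2)}{h_k\lambda/2}.$$
We have $(\sin t/t)^2\leq(1+t^2/3)^{-1}$ for real $t$. By the product formula for $\sinh$, we also have $|\sinh w/w|\geq1$ if $\re w^2\geq0$. Therefore
\begin{equation}\label{phi}
|\widehat\varphi(i\xi)|^2\prod_{k\geq1}\Big(1+\frac{2\xi^2}{c_1^2\nu_k^2}\Big)\leq\frac{C}{1+\xi^2}\quad(\xi\in\R),\qquad|\widehat\varphi(\lambda)|\geq e^{-2\tau\re\lambda}\quad(\lambda\in\overline\Sigma).
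\end{equation}
The function $f(\lambda)=e^{-T\lambda}/\widehat\varphi(\lambda)$ is holomorphic for $\re\lambda>0$, and $|f(\lambda)|\leq e^{-2\tau\re\lambda}$ on $\overline\Sigma$.

Let $z\in D(A)$ and $x=\int\varphi(t)e^{-t\cA}z\,dt$. Integration by parts and the holomorphic functional calculus give, for every polynomial $p$,
\begin{equation}\label{calculus}
p(\cA)x=\int_0^T\big(p(\partial_t)\varphi\big)(t)\,e^{-t\cA}z\,dt,\qquad e^{-T\cA}z=\frac1{2\pi i}\int_{\partial\Sigma}f(\lambda)(\lambda-\cA)^{-1}x\,d\lambda.
\end{equation}
In particular we may assume that $x\neq0$.

\emph{Step 4: estimate of the final state.} Let $V_n=\Span\{\cA^kx:\ 0\leq k<n\}$, with $V_0=\{0\}$. These spaces are chains for $\cA$. Suppose that $V=V_n$ is $\eta$-invisible. By \eqref{sk} it contains no eigenvector of $\cA$, so $\dim V=n$. Set
$$d(\lambda)=d_n(\lambda)=\dist\big(x,(\cA-\lambda)V\big).$$
The family $x,(\cA-\lambda)x,\ldots,(\cA-\lambda)\cA^{n-1}x$ is obtained from $x,\cA x,\ldots,\cA^nx$ by a triangular matrix with unit diagonal. Comparing the volumes (square roots of Gram determinants) of these two families gives
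$$d(\lambda)\,D(\lambda)\,\vol(x,\ldots,\cA^{n-1}x)=\vol(x,\ldots,\cA^nx).$$
Thus
\begin{equation}\label{dD}
d(\lambda)D(\lambda)=d(0)D(0),\qquad\forall\lambda\in\C.
\end{equation}

Let $S_\lambda=(\lambda-\cA)|_V$, $y(\lambda)=(S_\lambda^*S_\lambda)^{-1}S_\lambda^*x\in V$ and $g(\lambda)=x-S_\lambda y(\lambda)$. By \eqref{sk}, $y$ is smooth and bounded on $\C$. Moreover $\norm{g(\lambda)}=d(\lambda)$ and $S_\lambda^*g(\lambda)=0$. Applying $\partial_{\bar\lambda}$ to the last identity yields $S_\lambda^*S_\lambda\,\partial_{\bar\lambda}y=P_Vg$. Hence $\norm{\partial_{\bar\lambda}y}\leq c_1^{-2}d(\lambda)$. On $\partial\Sigma$ we have $(\lambda-\cA)^{-1}x=(\lambda-\cA)^{-1}g+y$. By \eqref{calculus} and Stokes' formula,
$$e^{-T\cA}z=\frac1{2\pi i}\int_{\partial\Sigma}f(\lambda)(\lambda-\cA)^{-1}g(\lambda)\,d\lambda+\frac1\pi\iint_\Sigma f\,\partial_{\bar\lambda}y,$$
where the last integral is with respect to area. By \eqref{dD} and \eqref{D low}, $|f(\lambda)|d(\lambda)\leq Ce^{-\tau\re\lambda}d(0)$ on $\overline\Sigma$. We conclude that
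\begin{equation}\label{final}
\norm{e^{-T\cA}z}\leq Cd_n(0)\quad\text{whenever $V_n$ is $\eta$-invisible.}
\end{equation}

\emph{Step 5: estimate by the observation.} Suppose first that all the $V_n$ are $\eta$-invisible. The map $t\mapsto e^{-t\cA}x$ extends analytically to $(-\tau,+\infty)$. If $\zeta$ is orthogonal to $\cA^kx$ for all $k\geq1$, then $\langle e^{-t\cA}x,\zeta\rangle$ is constant, hence zero by decay. So $x$ lies in the closed span of these vectors. Thus $d_n(0)\to0$, and $e^{-T\cA}z=0$ by \eqref{final}.

Otherwise let $n\geq0$ be the largest integer for which $V=V_n$ is $\eta$-invisible. There is a polynomial $p$ of degree at most $n$ with $\norm{p(\cA)x}=1$ and $\norm{\cC p(\cA)x}>\eta$. Since $p(\cA)x\in p(\lambda)x+(\cA-\lambda)V$, we have $|p(\lambda)|d(\lambda)\leq1$. By \eqref{dD}, this gives $d(0)|p(i\xi)|\leq D(i\xi)/D(0)$. Then \eqref{D up}, \eqref{phi} and Plancherel's theorem give $d(0)\norm{p(\partial_t)\varphi}_{L^2}\leq C$. By the first identity in \eqref{calculus},
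$$\eta\,d(0)\leq d(0)\norm{\cC p(\cA)x}\leq C\norm{\cC e^{-t\cA}z}_{L^2(0,T;U)}.$$
Together with \eqref{final}, this proves \eqref{obs}.
\end{proof}

Both \eqref{H} and \eqref{M} remain true when $\eta$ is decreased, so they can be checked separately. The Fattorini--Hautus test is only needed for the first one.

\begin{lemma}\label{lem hautus}
Assume either that $B$ is bounded and \eqref{W} holds, or that $\theta=0$ and \eqref{res} holds with $M$ bounded. If $(K,L)\in\cK_\theta$ satisfies \eqref{FH}, then \eqref{H} holds for some $\eta>0$.
\end{lemma}

\begin{proof}
Otherwise there are $v_n\in D(A)$ and $\lambda_n\in\C$ with $\norm{A^\theta v_n}=1$, $(\cA-\lambda_n)v_n\to0$ and $\norm{\cC v_n}=o(\norm{v_n})$. Then $(A-\lambda_n)v_n$ is bounded.

If $\lambda_n$ has a bounded subsequence, then along a further subsequence $\lambda_n$ converges and $v_n$ converges weakly in $D(A)$ and strongly in $D(A^\theta)$. The limit is an eigenvector of $\cA$ in $\ker\cC$, which contradicts \eqref{FH}.

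Hence $|\lambda_n|\to+\infty$. Each coordinate of $v_n$ in an eigenbasis of $A$ then tends to zero, so $A^\theta v_n\rightharpoonup0$. Thus $K^*v_n\to0$ and $(A-\lambda_n)v_n\to0$. By \eqref{elem}, $1\leq(1+|\lambda_n|^\theta)\norm{v_n}+o(1)$. Therefore $u_n=v_n/\norm{v_n}$ satisfies
$$\norm{(A-\lambda_n)u_n}=o(|\lambda_n|^\theta).$$
As $A$ is positive and self-adjoint, we may replace $\lambda_n$ by its real part, which tends to $+\infty$. It follows that $u_n\rightharpoonup0$, so $L^*u_n\to0$ and $B^*u_n\to0$. This contradicts \eqref{res} in the second case. In the first case it contradicts \eqref{W}, because for every $\eps>0$ the distance from $u_n$ to $H([\lambda_n-\eps\lambda_n^\theta,\lambda_n+\eps\lambda_n^\theta])$ tends to zero.
\end{proof}

Lemma \ref{lem hautus} and Proposition \ref{prop core} already prove the sufficiency of \eqref{W} in Theorem \ref{thm theta}. For $\theta=0$ we still have to count Ritz values.

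\begin{proof}[Proof of Theorem \ref{thm main}, sufficiency of \eqref{KM}]
We first check $(W_0)$. Let $z\in H([\lambda-\eps,\lambda+\eps])$ be a unit vector with $\norm{B^*z}\leq\eps$. If $\lambda$ is large, then $z\in H_j$ for some $j\geq j_0$. The pair defined on $H_j$ by $F^*=A-(A-\lambda)P_z$ and $G^*=B^*(1-P_z)$ satisfies $F^*z=\lambda z$ and $G^*z=0$. Then $n_j(\eps)=+\infty$, which is excluded. So $(W_0)$ holds.

Let $(K,L)\in\cK_0$ satisfy \eqref{FH}. Lemma \ref{lem hautus} gives \eqref{H}. Let $\eta\leq\eps/4$ and let $V$ be an $\eta$-invisible chain for $\cA$. We apply Lemma \ref{lem loc} with $E=-K^*|_V$, $\lambda=\frac52\,2^j$ and $\rho=2^{j-1}$. Then $W$ corresponds to the Ritz values in $J_j$, and $Q=1-\Pi_j$. Since $\norm{K^*\Pi_j}+\norm{L^*\Pi_j}\to0$, we can fix $m$ and $j_1\geq j_0$, independently of $V$, so that for $j\geq j_1$ and $w\in W_0$,
$$\norm{Qw}\leq\tfrac12\norm{w},\qquad\norm{K^*w}\leq\tfrac\eps2\norm{w},\qquad\norm{B^*Qw}+\norm{L^*w}\leq\tfrac\eps4\norm{w}.$$
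Let $Y=\Pi_jW_0$. The map $w\mapsto y=\Pi_jw$ is a bijection from $W_0$ onto $Y$ with $\norm{w}\leq2\norm{y}$. Since $B^*y=\cC w-L^*w-B^*Qw$, we have $\norm{B^*y}\leq\eps\norm{y}$. By \eqref{chain},
$$Ay=\Pi_jA_Vw+E'y,\qquad\text{where }E'y=\Pi_j(1-P_V)K^*w,\qquad\norm{E'y}\leq\eps\norm{y}.$$
Thus the pair defined on $H_j$ by $F^*=A-E'P_Y$ and $G^*=B^*(1-P_Y)$ has index at most $n_j(\eps)$. We have $Y\subset\ker G^*$ and $Y+F^*Y\subset\Pi_jW$, and the last space has dimension at most $\dim Y+m$. By Lemma \ref{lem alg}(a),
$$\dim W\leq\dim Y+m\leq m\,(n_j(\eps)+1).$$
This gives \eqref{M}, and Proposition \ref{prop core} yields property \ref{P all}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm resolvent}]
Admissibility is preserved by bounded perturbations (see \cite[Section 2]{DO18}), so \eqref{obs} is still the dual of null controllability. By Lemma \ref{lem hautus}, it remains to check \eqref{M}. Take $\eta>0$ with $(\sup M+2M_0)\eta\leq1/2$. Let $Z\subset H$ be a subspace of finite codimension $N-1$ on which $K^*$ and $L^*$ have norm at most $\eta$.

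Let $V$ be an $\eta$-invisible chain for $\cA$, and let $\lambda_0\leq\mu_k\leq\cdots\leq\mu_{k+N}$ be consecutive Ritz values. The span of their Ritz vectors contains a unit vector $v\in Z\cap\ker\Gamma$. By \eqref{chain} and \eqref{res}, for $\lambda\in[\mu_k,\mu_{k+N}]$,
$$1\leq M(\lambda)(\mu_{k+N}-\mu_k+\eta)+2M_0\eta.$$
Hence $\int_{\mu_k}^{\mu_{k+N}}M\geq1/2$. For large $j$ the interval $J_j$ therefore contains at most $N(1+2\int_{J_j}M)$ Ritz values. These numbers are summable against $2^{-j}$, which gives \eqref{M}.
\end{proof}

We turn to necessity. From now on $B$ is bounded. By Baire's theorem it is enough to make the cost large by a small perturbation at high frequencies.

\begin{lemma}\label{lem baire}
Assume that for all $\eps\in(0,1)$ and $R,N\geq1$ there are $(K,L)\in\cK_\theta$ of norm at most $6\eps$, with $K^*$ taking its values in $H((R,+\infty))$, and $z\in D(A)\cap H((R,+\infty))$ such that
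\begin{equation}\label{bad}
\norm{e^{-N\cA}z}>N\norm{\cC e^{-t\cA}z}_{L^2(0,N;U)}.
\end{equation}
Then, on a residual subset of $\cK_\theta$, \eqref{FH} holds and \eqref{syst} is null controllable in no time.
\end{lemma}

\begin{proof}
Call a pair \emph{truncated at $R$} if $K^*=\Pi K^*\Pi$ and $L^*=L^*\Pi$, where $\Pi$ is the projection onto $H([1,R])$. Truncated pairs are dense in $\cK_\theta$.

Let $\mathcal Z_N$ be the set of pairs for which \eqref{obs} holds with $T=C=N$. It is closed, since the semigroup depends continuously on $K$. Every null controllable pair belongs to $\mathcal Z_N$ for some integer $N$. Add to a pair truncated at $R$ the pair provided by the assumption. The trajectory in \eqref{bad} stays in $H((R,+\infty))$, where the adjoints of the truncated operators vanish. So \eqref{bad} also holds for the sum. Hence $\mathcal Z_N$ has empty interior.

Let $\mathcal O_N$ be the set of pairs for which \eqref{FH} holds for $|\lambda|\leq N$. It is open, by the compactness argument used for bounded $\lambda_n$ in Lemma \ref{lem hautus}. For a pair truncated at $R>N$, the eigenvectors with $|\lambda|\leq N$ lie in $H([1,R])$. Controllable pairs are dense in finite dimension, so $\mathcal O_N$ is dense. The set $\bigcap_N(\mathcal O_N\setminus\mathcal Z_N)$ has the required properties.
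\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm theta}]
If \eqref{W} fails, then for every $\eps$ there are arbitrarily large $\lambda$ and unit vectors $z\in H([\lambda-\eps\lambda^\theta,\lambda+\eps\lambda^\theta])$ with $\norm{B^*z}\leq\eps$. For large $\lambda$, the pair given by $K^*=(A-\lambda)P_z$ and $L^*=-B^*P_z$ has norm at most $2\eps$. It satisfies $\cA z=\lambda z$ and $\cC z=0$. So Lemma \ref{lem baire} applies.
\end{proof}

For $\theta=0$ a single block is not enough in general, and we have to join the chains of many blocks into one. Their small observations could add up. This is prevented by the solution of the Kadison--Singer problem.

\begin{lemma}\label{lem MSS}
For every $\eps>0$ there is an integer $r$ with the following property. Any finite orthonormal family $(\psi_k)$ with $\norm{B^*\psi_k}\leq\eps$ for all $k$ can be split into $r$ parts such that $B^*$ has norm at most $2\eps$ on the span of each part.
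\end{lemma}

\begin{proof}
Marcus, Spielman and Srivastava \cite[Corollary 1.5]{MSS15} proved the following. If finitely many vectors $u_k\in\C^d$ satisfy $\sum u_ku_k^*=I$ and $\norm{u_k}^2\leq\delta$, then for every $r$ they can be split into $r$ parts on each of which $\norm{\sum u_ku_k^*}\leq(r^{-1/2}+\delta^{1/2})^2$. By adding short vectors, the same is true if $\sum u_ku_k^*\leq I$. We apply this to $u_k=B^*\psi_k/(1+\norm{B})$ with $r\geq(1+\norm{B})^2/\eps^2$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm main}]
Clearly \ref{P all} implies \ref{P some}. Assume that \eqref{KM} fails for all $\eps$ and $j_0$. It is enough to check the assumption of Lemma \ref{lem baire}. Fix $\eps\in(0,1)$ and $R,N\geq1$.

Suppose first that $n_j(\eps)=+\infty$ for some $j$ with $2^j>R$. Then an $\eps$-perturbation acting in $H_j$ creates an eigenvector in $\ker\cC$, and \eqref{bad} holds. So we assume that these indices are finite.

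\emph{Step 1: the blocks.} Fix an eigenvalue $\lambda_*>R$ of $A$, with unit eigenvector $e$. Let $p\geq4$ be an integer with $2^p\geq2\lambda_*$, to be chosen in Step 2. The series \eqref{KM} diverges along some residue class modulo $p$. Hence there are finite sets $J$ of integers $j\geq p$, congruent modulo $p$ and with $n_j(\eps)\geq2$, for which
$$\sigma_J=\sum_{j\in J}2^{-j}(n_j(\eps)-1)$$
is arbitrarily large. The constants below do not depend on $J$. The spaces $H_j$, $j\in J$, are orthogonal to each other and to $e$.

By Lemma \ref{lem alg}(b), for each $j\in J$ there are $E_j\in\lin{H_j}$ with $\norm{E_j}\leq\eps$ and a chain $V_j\subset H_j$ for $A+E_j$, of dimension $n_j(\eps)-1$, on which $B^*$ has norm at most $\eps$. Set
$$\cA=A+\sum_{j\in J}(1-P_{V_j})E_jP_{V_j}.$$
This defines $K$, and $\norm{K}\leq\eps$. Each $H_j$, $j\in J$, is invariant under $\cA$. By \eqref{chain},
$$\cA v=A_{V_j}v+\beta_j(v)w_j,\qquad\forall v\in V_j,$$
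for some $w_j\in H_j$ and some linear form $\beta_j$. We normalize $\norm{w_j}=2^{j/4}$, so that $\norm{\beta_j}\leq C2^{3j/4}$. Let $w=e+\sum_{j\in J}w_j$.

\emph{Step 2: joining the chains.} Let $(\psi_k)$ be the orthonormal family of all the Ritz vectors of the $V_j$, with Ritz values $\mu_k$. If $\psi_k\in V_j$, set $b_k=\beta_j(\psi_k)$ and
$$\Psi_k=\psi_k+b_k\Big(\frac{e}{\lambda_*-\mu_k}+\sum_{i\in J,\ i\neq j}(\cA|_{H_i}-\mu_k)^{-1}w_i\Big).$$
The inverses exist because $p\geq4$. By construction,
\begin{equation}\label{joined}
(\cA-\mu_k)\Psi_k=b_kw.
\end{equation}
By Neumann series, the block $V_j\to H_i$ of the linear map $\psi_k\mapsto\Psi_k-\psi_k$ is
$$v\mapsto\sum_{s\geq0}\beta_j(A_{V_j}^sv)\,\cA^{-s-1}w_i\quad(i>j),\qquad v\mapsto-\sum_{s\geq0}\beta_j(A_{V_j}^{-s-1}v)\,\cA^sw_i\quad(i<j).$$
Since $\norm{\cA|_{H_i}}\leq2^{i+3}$ and $\norm{(\cA|_{H_i})^{-1}}\leq2^{1-i}$, its norm is at most $C2^{-|i-j|/4}$. The block $V_j\to\C e$ has norm at most $C2^{-j/4}$. By Schur's test the whole map has norm at most $C2^{-p/4}$, with an absolute constant $C$. We fix $p$ so that this is less than $\min(1/2,\eps/(1+\norm{B}))$.

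We now split $(\psi_k)$ by Lemma \ref{lem MSS}. One of the parts, indexed by $S$, satisfies $\sum_{k\in S}1/\mu_k\geq\sigma_J/(4r)$. The vectors $\Psi_k$, $k\in S$, are independent, and $B^*$ has norm at most $6\eps$ on their span $Y$. We set $L^*=-B^*P_Y$. Then $\norm{L}\leq6\eps$, $\norm{\cC}\leq\norm{B}$ and $\cC\Psi_k=0$ for $k\in S$.

\emph{Step 3: the cost.} If some $b_k$ vanishes or two of the $\mu_k$ coincide, with indices in $S$, then by \eqref{joined} the space $Y$ contains an eigenvector of $\cA$, and \eqref{bad} holds. Otherwise write
$$\Theta(\lambda)=\prod_{k\in S}\Big(1-\frac\lambda{\mu_k}\Big)^{-1}=\sum_{k\in S}\frac{a_k}{\lambda-\mu_k},\qquad z=\sum_{k\in S}\frac{a_k}{b_k}\Psi_k.$$
For $\lambda\in i\R$, apply $\cC(\cA-\lambda)^{-1}$ to \eqref{joined}. Since $\cC\Psi_k=0$, we get
$$(\lambda-\mu_k)\,\cC(\cA-\lambda)^{-1}\Psi_k=b_k\,\cC(\cA-\lambda)^{-1}w,\qquad\text{hence}\qquad\cC(\cA-\lambda)^{-1}z=\Theta(\lambda)\,\cC(\cA-\lambda)^{-1}w.$$
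The semigroup is exponentially stable and $|\Theta|\leq1$ on $i\R$. By Plancherel's theorem,
$$\int_0^{+\infty}\norm{\cC e^{-t\cA}z}^2dt\leq\int_0^{+\infty}\norm{\cC e^{-t\cA}w}^2dt\leq\norm{B}^2\Big(1+\sum_{j\geq1}2^{-j/2}\Big).$$
On the other hand, $\cA^*e=\lambda_*e$ and $\langle z,e\rangle=\Theta(\lambda_*)$. Therefore
$$\norm{e^{-N\cA}z}\geq e^{-N\lambda_*}\Theta(\lambda_*)\geq\exp\Big(\lambda_*\Big(\frac{\sigma_J}{4r}-N\Big)\Big).$$
Taking $\sigma_J$ large gives \eqref{bad}.
\end{proof}

We end this section by comparing the indices with the numbers of dark intervals.

\begin{proof}[Proof of Theorem \ref{thm packets}]
(a) We have seen that \eqref{KM} implies $(W_0)$. It is then enough to show that $q_j(\eps/8)\leq Cn_j(\eps)$ with $C$ independent of $j$.

Take $q=q_j(\eps/8)$ disjoint $\eps/8$-dark intervals $I_k\subset[2^j,2^{j+2}]$ of length $\ell$, with centres $t_k$ and corresponding unit vectors $z_k$. By Lemma \ref{lem MSS} we can keep at least $q/r$ of them, so that $B^*$ has norm at most $\eps/4$ on the span of the $z_k$. Let $\Lambda$ be a large integer. Keeping one interval out of $\Lambda^2$ and renumbering, we also have $|t_i-t_k|\geq\Lambda^2\ell|i-k|$. Set
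$$w=\sum_iz_i,\qquad f_k(t)=\frac{\Lambda\ell}{t-t_k+\Lambda\ell}\quad\Big(t\in\bigcup_iI_i\Big),\qquad y_k=f_k(A)w.$$
On $I_k$ we have $f_k=1+O(\Lambda^{-1})$. On $I_i$, for $i\neq k$, we have $f_k=\Lambda\ell/(t_i-t_k)+O(\Lambda^{-2}|i-k|^{-2})$. By Hilbert's inequality in the form of \cite{MV74}, the matrix $(1/(t_i-t_k))_{i\neq k}$ has norm at most $\pi/\min_{i\neq k}|t_i-t_k|$. Since the $H(I_i)$ are orthogonal, the linear map $z_k\mapsto y_k-z_k$ has norm at most $C/\Lambda$.

Fix $\Lambda$ large, depending only on $\eps$ and $\norm{B}$. Then the $y_k$ are independent and $B^*$ has norm at most $\eps$ on their span $Y$. Moreover $AY\subset Y+\C w$. Lemma \ref{lem alg}(a), with $F=A|_{H_j}$ and $G^*=B^*(1-P_Y)$, gives $n_j(\eps)\geq\dim Y\geq q/(r\Lambda^2)$.

(b) The function $q\mapsto q\log(2+2^j/q)$ is increasing. So there is $\gamma\in(0,1)$ such that both $(W_0)$ and the summability assumption hold with $\gamma$ in place of $\eps$. Choose $m$ large and $\eps$ small so that $\sigma=(2/3)^m+6\eps/\gamma$ satisfies $\eps+\sigma\norm{B}\leq\gamma(1-\sigma)$. Then an interval $I$ is $\gamma$-dark as soon as some unit vector $w$ satisfies
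\begin{equation}\label{near}
\norm{B^*w}\leq\eps,\qquad\dist(w,H(I))\leq\sigma.
\end{equation}

Let $j$ be large and let $(F,G)$ be as in the definition of $n_j(\eps)$. If $F^*w=\lambda w$ and $G^*w=0$ with $\norm{w}=1$, then $\norm{(A-\re\lambda)w}\leq\eps$. So \eqref{near} holds for $I=[\re\lambda-\gamma,\re\lambda+\gamma]$, which contradicts $(W_0)$. Thus the index is finite. By Lemma \ref{lem alg}(b), we only have to bound the dimension of a chain $V\subset\ker G^*$ for $F^*$.

Let $I_0=[2^j,2^{j+2}]$. For an interval $I\subset I_0$, let $I^*$ be the intersection of $I_0$ with the interval concentric with $I$ of length $\frac32|I|$. Starting from $I_0$, bisect every interval $I$ for which $I^*$ is $\gamma$-dark. By $(W_0)$ the process stops, and the final intervals have length at least $2\gamma/3$. Apply Lemma \ref{lem loc} to a final interval $I$, with $\rho=|I|/4\geq\gamma/6$. A unit vector of $W_0$ would satisfy \eqref{near} for $I^*$. Hence $W_0=\{0\}$, and $I$ contains at most $m$ Ritz values.

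At generation $s$, at most $\min(2^s,3q_j(\gamma))$ intervals are bisected. Indeed, if the positions of the intervals $I$ are congruent modulo $3$, their sets $I^*$ are contained in disjoint subintervals of $I_0$ of a common length. Bisections occur only for $2^s\leq C2^j$. Therefore
$$\dim V\leq m\Big(1+\sum_{2^s\leq C2^j}\min(2^s,3q_j(\gamma))\Big)\leq m+Cq_j(\gamma)\log\Big(2+\frac{2^j}{q_j(\gamma)}\Big),$$
where the last term is zero if $q_j(\gamma)=0$. This proves \eqref{KM}.
\end{proof}

\section{Two examples}\label{sect examples}

Theorem \ref{thm resolvent} applies directly when a resolvent estimate with a decaying $M$ is known. For instance, on a closed connected surface of negative curvature, observed from any non empty open set, \eqref{res} holds with $M(\lambda)=C\lambda^{-1/2}\log\lambda$ by \cite{DJN22}. Here we treat two geometries through Theorem \ref{thm packets}.

Let $\Omega$ be the unit disc of $\R^2$, let $\omega\subset\Omega$ be open and non empty, and let $\kappa\in L^2(\Omega\times\Omega;\C)$. We consider the equation studied in \cite{FCLZ16}:
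\begin{equation}\label{heat}
\left\{\begin{array}{ll}
\displaystyle y_t=\Delta y+\int_\Omega\kappa(x,\xi)y(t,\xi)\,d\xi+\mathbf 1_\omega u&\text{in }(0,T)\times\Omega,\\[2mm]
y=0&\text{on }(0,T)\times\partial\Omega.
\end{array}\right.
\end{equation}
It has the form \eqref{syst} with $H=U=L^2(\Omega)$, $A=-\Delta$, $B=\mathbf 1_\omega$ and $L=0$.

\begin{theorem}\label{thm disc}
\begin{enumerate}[(a)]
\item Assume that $\omega$ contains the intersection of $\Omega$ with a neighbourhood of a point of $\partial\Omega$. For every $\kappa\in L^2(\Omega\times\Omega)$ and every $T>0$, \eqref{heat} is null controllable in time $T$ if, and only if, it passes the Fattorini--Hautus test.
\item Assume that $\overline\omega\subset\Omega$. For $\kappa$ in a residual subset of $L^2(\Omega\times\Omega)$, \eqref{heat} passes the test and is null controllable in no time.
\end{enumerate}
\end{theorem}

In (a) the set $\omega$ can be arbitrarily small, so the wave equation need not be controllable.

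\begin{proof}
(a) The set $\omega$ contains a sector $\omega_0=\{r_0<r<1,\ \vartheta_1<\vartheta<\vartheta_2\}$. Anantharaman, L\'eautaud and Maci\`a \cite{ALM16} proved that the Dirichlet Schr\"odinger group of the disc is exactly observable from such a set. By the wave packet criterion, $(W_0)$ holds, and $\norm{\psi}_{L^2(\omega_0)}\geq c\norm{\psi}$ for all the eigenfunctions $\psi$. We show in Appendix \ref{appendix} that, for some $\eps>0$,
\begin{equation}\label{count}
q_j(\eps)\leq C\,2^{3j/4}.
\end{equation}
Theorem \ref{thm packets}(b) concludes.

(b) We repeat the proof of Lemma \ref{lem baire} in $L^2(\Omega\times\Omega)$, with $L=0$. The sets $\mathcal Z_N$ are closed, the sets $\mathcal O_N$ are open, and truncated kernels are dense. A truncated kernel passes the test, because the eigenvectors of $\cA$ are then finite sums of eigenfunctions of $A$, hence analytic in $\Omega$.

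It remains to see that $\mathcal Z_N$ has empty interior. Let $\psi_m$ be the first normalized eigenfunction of angular momentum $m$, with eigenvalue $\lambda_m>m^2$. It is classical that these whispering gallery modes tend to zero in $H^1_{\rm loc}(\Omega)$ as $m\to+\infty$; in fact they decay exponentially there, by Debye's estimates of Bessel functions \cite[Chapter VIII]{W44}. Let $\chi$ be smooth and radial, equal to $0$ on $\omega$ and to $1$ near $\partial\Omega$. Set $z=\chi\psi_m$. Then $\norm{z}\to1$ and $\norm{(A-\lambda_m)z}\to0$. Both functions have angular momentum $m$, so they belong to $H((m^2,+\infty))$. The operator $(A-\lambda_m)P_z$ has a kernel that tends to zero in $L^2$. For large $m$, adding it to a truncated $K^*$ makes $z$ an eigenvector that vanishes on $\omega$. This proves the claim.
\end{proof}

The second example shows that, even for the Laplacian, \eqref{KM} is not a consequence of the controllability of the Schr\"odinger equation. Let $\mathcal M$ be a closed surface, let $A=-\Delta$ on $(0,\pi)\times\mathcal M$ with Dirichlet conditions, and let $B=\mathbf 1_{(a,b)\times\mathcal M}$ with $0<a<b<\pi$.

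\begin{theorem}
The pair $(iA,B)$ is exactly controllable in some time for every $\mathcal M$. The properties of Theorem \ref{thm main} hold if $\mathcal M$ is the unit sphere, and they fail if $\mathcal M=\R^2/(2\pi\Z)^2$.
\end{theorem}

\begin{proof}
The norms of $z$ and $B^*z$ both split along an orthonormal eigenbasis of $\mathcal M$. Moreover $\norm{\sin kx}_{L^2(a,b)}$ is bounded below for $k\geq1$. Hence, for small $\eps$, an $\eps$-dark interval of length $\ell$ contains two numbers $k^2+\nu<k'^2+\nu$, where $\nu$ is an eigenvalue of $\mathcal M$. This forces $\ell\geq3$ and $k\leq\ell$. The first inequality gives $(W_0)$ and, by the wave packet criterion, the first assertion.

On the sphere, $\nu$ takes $O(2^{j/2})$ values below $2^{j+2}$. So $[2^j,2^{j+2}]$ contains at most $C\min(\ell2^{j/2},2^j/\ell)\leq C2^{3j/4}$ disjoint dark intervals of length $\ell$. Theorem \ref{thm packets}(b) applies.

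On the torus, let $\eps>0$ be arbitrary. There is a finite sine sum $f\neq0$ with $\norm{f}_{L^2(a,b)}\leq\eps\norm{f}_{L^2(0,\pi)}$. Let $\ell$ be the square of its degree. Then $[\nu,\nu+\ell]$ is $\eps$-dark for every sum of two squares $\nu$, in particular for every prime $\nu\equiv1$ modulo $4$. For large $j$, the number of such primes in $[2^j,2^{j+1}]$ is therefore at most $(\ell+1)q_j(\eps)$. The sum of their reciprocals diverges, so $\sum2^{-j}q_j(\eps)=+\infty$. We conclude by Theorem \ref{thm packets}(a).
\end{proof}

\section{Additional comments}\label{sect comments}

The proof of null controllability combines three facts:
\begin{enumerate}[1)]
\item the test and a high frequency condition give the uniform estimate \eqref{H}, by compactness;
\item the Kalman indices bound the number of Ritz values of every invisible chain;
\item these two properties imply observability, by Proposition \ref{prop core}.
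\end{enumerate}
Only the first step is a compactness-uniqueness argument. As in \cite{DO18}, we need no basis property of the eigenvectors of the perturbed operator. We need no Carleman estimate or spectral inequality for it either.

\begin{remark}
If only the generator is perturbed, \eqref{KM} is sufficient but not necessary. For instance, it fails for $B=A^{-1}$, because $(W_0)$ does. Yet $(-A+K,A^{-1})$ is null controllable in every time for every bounded $K$. Indeed, let $\tilde y$ be the free solution and let $\chi(t)$ be smooth, equal to $1$ near $0$ and to $0$ near $T$. Then $\chi\tilde y$ is the solution with control $u=\chi'A\tilde y$. We do not give a necessary and sufficient condition for the class $L=0$.
\end{remark}

\begin{remark}
The logarithmic gap between the two parts of Theorem \ref{thm packets} comes only from the comparison of $n_j$ with $q_j$. It does not affect Theorem \ref{thm main}. We also note that the controllability results apply to real systems by complexification, while the genericity statements are proved in spaces of complex perturbations.
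\end{remark}

\appendix
\section{Proof of the estimate \texorpdfstring{\eqref{count}}{(3.2)}}\label{appendix}

In this appendix $J_m$ denotes the Bessel function of order $m\in\Z$. The Dirichlet eigenfunctions of the disc are $J_m(xr)e^{im\vartheta}$, where $x$ is a positive zero of $J_m$, and the eigenvalue is $x^2$. We call $(m,x)$ a mode. We use the following facts from \cite{W44}: we have $x>|m|$, the positive zeros of $J_m$ are more than $1$ apart, $J_m$ and $J_{m+1}$ have no common positive zero, and
$$J_{k+1}(x)=\frac{2k}{x}J_k(x)-J_{k-1}(x),\qquad2J_k'=J_{k-1}-J_{k+1}.$$

By Ingham's inequality \cite{I36}, there is an integer $l_0\geq1$ such that
$$\int_{\vartheta_1}^{\vartheta_2}\Big|\sum_ma_me^{im\vartheta}\Big|^2d\vartheta\geq c\sum_m|a_m|^2$$
whenever the integers $m$ in the sum are more than $l_0$ apart. Integrate this over $r\in(r_0,1)$ and use the lower bound for single eigenfunctions on $\omega_0$. We obtain $\eps>0$ such that every $\eps$-dark interval contains the eigenvalues of two distinct modes $(m,x)$ and $(m+l,x')$ with $0\leq l\leq l_0$.

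Let $j$ be large and $X=2^{j/2}$. Consider disjoint $\eps$-dark intervals of length $\ell$ in $[X^2,4X^2]$. If $\ell\geq X^{1/2}$, there are at most $3X^{3/2}$ of them. Assume now that $\ell<X^{1/2}$, and take two modes as above for one of these intervals. Then $|x-x'|\leq\ell/(2X)<1$, so $l\geq1$.

Let $a=J_{m+1}(x)\neq0$. Let $U_k$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. Since $J_m(x)=0$ and $|m/x|<1$, the recurrence relation gives
$$J_{m+k}(x)=a\big(U_{k-1}(m/x)+O(1/X)\big),\qquad0\leq k\leq l_0+1.$$
In particular $|J_{m+l}(x)|+|J_{m+l}'(x)|\leq C|a|$. In normalized form, Bessel's equation of order $m+l$ has uniformly bounded coefficients on $[x-1,x+1]$. By Gronwall's lemma, $|J_{m+l}'|\leq C|a|$ on this interval. As $J_{m+l}(x')=0$, we get $|J_{m+l}(x)|\leq C|a|\ell/X$. Therefore
$$|U_{l-1}(m/x)|\leq C(1+\ell)/X.$$
Let $\mathcal T$ be the finite set made of $0$ and the zeros of $U_0,\ldots,U_{l_0-1}$. These zeros are simple, so
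\begin{equation}\label{resonant}
|m-tx|\leq C(1+\ell)\quad\text{for some }t\in\mathcal T.
\end{equation}

We count the modes with $x\leq2X$ that satisfy \eqref{resonant}. If $t\neq0$, there are $O(X)$ values of $m$, each with $O(1+\ell)$ values of $x$. If $t=0$, there are $O(1+\ell)$ values of $m$, each with $O(X)$ values of $x$. Disjoint intervals give distinct modes. So the number of intervals is at most $C(1+\ell)X\leq CX^{3/2}$, which is \eqref{count}.

\end{document}
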